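\documentclass[12pt,reqno]{article}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\ve}{\varepsilon}

\title{\bf A Graded Newton--Fixed Point Homotopy for Nonlinear Complementarity Problems with Generalized Sufficiency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We construct a probability-one homotopy for nonlinear complementarity problems in which the regularization vanishes at different rates at different distances from the starting point. Its zero curve reaches a solution if and only if a solution exists, provided that the map is pseudo-monotone or $P_*$ at large distances, or is subanalytic and merely column sufficient at large distances. Strict feasibility, boundedness of the solution set and nonsingularity of a Jacobian are not required. For subanalytic maps the curve of a solvable problem has finite length. Examples show that linear regularization fails on column sufficient problems and that subanalyticity cannot be replaced by smoothness.
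\end{abstract}

\section{Introduction}
Given $f:\R^n_+\to\R^n$, the nonlinear complementarity problem (NCP) asks for a vector $x$ with
\begin{equation}\label{ncp}
x\ge0,\qquad f(x)\ge0,\qquad x^Tf(x)=0 .
\end{equation}
Its solution set is denoted by $S$.

Watson \cite{W} applied the probability-one homotopies of \cite{CMY} to \eqref{ncp}. Billups and Watson \cite{BW} treated nonsmooth reformulations, and Billups \cite{B} proved convergence under generalized monotonicity and strict feasibility. Jong and Kim \cite{JK} combined a Newton--fixed point homotopy (NFPH) with a regularized form of the Chen--Harker--Kanzow--Smale (CHKS) smoothing used in \cite{HY}. Their main result \cite[Theorem 3.2]{JK} gives a zero curve leading to $S$ under three hypotheses: $(x-y)^T(f(x)-f(y))\ge0$ whenever $\|x-y\|\ge\delta$, the starting point is strictly feasible, and a shifted Jacobian is nonsingular everywhere. Zhao and G.-N.~Li \cite{ZG} studied paths for quasi-monotone maps. Xu, Yu and Feng \cite{XYF} and Zhou and Yu \cite{ZY} treated nonmonotone variational inequalities on unbounded sets. The hypothesis of \cite{ZY}, that there is no solution at infinity, forces $S$ to be bounded. Facchinei and Kanzow \cite{FK} proved that the Tikhonov path of a $P_0$-map is bounded when $S$ is nonempty and bounded; see \cite{RG} for an approach by degree theory and \cite{SG} for convergence in the polynomial case. The strongest results known to us for unbounded $S$ are those of Zhao and D.~Li \cite{ZL1,ZL2}, whose regularized trajectories for a $P_*$-map are bounded exactly when $S\ne\emptyset$. These results on $P_0$- and $P_*$-maps require the defining inequality at all distances.

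In this paper we remove the second and third hypotheses of \cite{JK} and weaken the first. We also extend the equivalence of Zhao and Li in two directions. The defining inequality is needed only for distant pairs of points. Moreover, for subanalytic maps, in particular for real analytic ones, the quantitative $P_*$ inequality can be replaced by the sign condition of column sufficiency. The second extension is false for the Tikhonov path and for the homotopy of \cite{JK} (Example 1). We obtain it from a \emph{graded} regularization, whose weight at one radius eventually dominates every positive power of its weight at any smaller radius. One fixed homotopy can therefore absorb an unknown {\L}ojasiewicz exponent. The main result is Theorem \ref{main}. Theorem \ref{bal} shows that the same homotopy solves problems with no solution at infinity and a class of semialgebraic problems with no monotonicity property.

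\section{Graded homotopy method for nonlinear systems}
\subsection{Graded homotopy map and global convergence}
Throughout, $\|\cdot\|$ is the maximum norm, $t^\pm=\max\{\pm t,0\}$ and $\mu=1-\lambda$. We use the following standard consequence of the parametrized Sard theorem and the classification of one-dimensional manifolds.

\begin{thm}[\cite{CMY}]\label{sard}
Let $\Omega\subset\R^n$ be open, and let $(b,\lambda,x)\mapsto\rho_b(\lambda,x)\in\R^n$ be $C^2$ on $\R^n\times(-1,1)\times\Omega$. Suppose that

{\rm(i)} the derivative with respect to $b$ is nonsingular at every zero with $0<\lambda<1$;

{\rm(ii)} for every $b$, the only zero of $\rho_b(0,\cdot)$ is $a$, and $D_x\rho_b(0,a)$ is nonsingular.

\noindent Put $Z_b=\{(\lambda,x)\in[0,1)\times\Omega:\rho_b(\lambda,x)=0\}$. For almost every $b$, the matrix $D\rho_b$ has rank $n$ on $Z_b$, and the component $\gamma_b$ of $Z_b$ containing $(0,a)$ is a $C^2$ curve, diffeomorphic to a half-line with endpoint $(0,a)$. This curve eventually leaves every compact subset of $[0,1)\times\Omega$.
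\end{thm}

We say that $\gamma_b$ \emph{reaches} a set if $\gamma_b$ is bounded, $\lambda\to1$ along it, and $\bar x$ belongs to that set for every accumulation point $(1,\bar x)$ of $\gamma_b$.

For $-1<\lambda<1$ and $s\in\R$ define
\begin{equation}\label{weight}
L=1-\ln(1-\lambda),\quad w(\lambda,s)=\exp\bigl(1-L^{1/(1+s^2)}\bigr),\quad
\psi(\lambda,s)=w(\lambda,s)\sinh s .
\end{equation}
The graded NFPH for a system $F(x)=0$ has the components
\begin{equation}\label{hom}
\rho_{b,i}(\lambda,x)=\lambda\bigl(F_i(x)-\mu b_i\bigr)+\psi(\lambda,x_i-a_i).
\end{equation}
For $b=F(a)$, the expression $F(x)-\mu b$ is the Newton homotopy. The last term of \eqref{hom} replaces the usual fixed point term $\mu(x_i-a_i)$.

\begin{lem}\label{wlem}
{\rm(i)} For $0\le\lambda<1$, the function $w(\lambda,\cdot)$ is even and nondecreasing on $[0,\infty)$. Also $\mu=w(\lambda,0)\le w(\lambda,s)\le w(0,s)=1$ and $\partial_s\psi>0$.

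{\rm(ii)} As $\lambda\to1$, $\psi(\lambda,\cdot)\to0$ uniformly on bounded sets, and
\begin{equation}\label{grade}
\frac{w(\lambda,r)^\theta}{w(\lambda,R)}\to0\qquad\text{whenever }0\le r<R\text{ and }\theta>0 .
\end{equation}
\end{lem}
\begin{proof}
The statements on $w$ in (i) follow from $L\ge1$, and they give $\partial_s\psi=w\cosh s+\partial_sw\,\sinh s\ge w>0$. As $\lambda\to1$ we have $L\to\infty$, so $\sup_{|s|\le R}|\psi|=w(\lambda,R)\sinh R\to0$. The logarithm of the quotient in \eqref{grade} is $\theta-1-\theta L^{1/(1+r^2)}+L^{1/(1+R^2)}$, which tends to $-\infty$.
\end{proof}

For a map $F:X\to\R^n$ with $X\subset\R^n$, put
\[
P(x,u)=\max_i\,[(x_i-u_i)F_i(x)]^+,\qquad N(x,u)=\max_i\,[(x_i-u_i)F_i(x)]^- .
\]

\begin{defn}
The map $F$ is \emph{balanced on} $X$ if there are a bounded set $V\subset X$ and constants $C>0$, $m\ge0$, $\theta\in(0,1]$ such that, for every $x\in X$ of sufficiently large norm, some $u\in V$ satisfies
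\begin{equation}\label{balance}
N(x,u)\le C(1+\|x\|)^mP(x,u)^\theta .
\end{equation}
\end{defn}

\begin{rem}\label{minty}
If $(x-u)^TF(x)\ge0$, then $N(x,u)\le nP(x,u)$. Hence the boundary condition of \cite[Theorem 2.2]{JK} implies that $F$ is balanced.
\end{rem}

The next lemma is the basic estimate of the paper.

\begin{lem}\label{key}
Fix $a\in\R^n$ and constants $B,r,m\ge0$, $C>0$, $\theta\in(0,1]$. Let $T$ be the set of $(\lambda,x)\in[0,1)\times X$ for which some $u$ with $\|u-a\|\le r$ satisfies both \eqref{balance} and
\begin{equation}\label{comp}
(x_i-u_i)\bigl(\lambda F_i(x)+\psi(\lambda,x_i-a_i)\bigr)\le\mu\bigl(B|x_i-u_i|+1\bigr),\quad i=1,\dots,n .
\end{equation}
Then $T$ is bounded. For every $R>r$ there is $\lambda_R<1$ such that $\|x-a\|<R$ for all $(\lambda,x)\in T$ with $\lambda\ge\lambda_R$.
\end{lem}
\begin{proof}
Take $(\lambda,x)\in T$ and a corresponding $u$. We first bound $P$ from above. Fix $i$ and put $t=x_i-a_i$, so that $|x_i-u_i|\le|t|+r$. If $|t|\le r$, then \eqref{comp} gives
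\[
\lambda(x_i-u_i)F_i(x)\le2r\,w(\lambda,r)\sinh r+\mu(2Br+1).
\]
If $|t|>r$, then $x_i-u_i$ has the sign of $t$. Since $|\psi(\lambda,t)|\ge\mu|t|$, we get
\[
\lambda(x_i-u_i)F_i(x)\le\mu\bigl(|x_i-u_i|(B-|t|)+1\bigr)\le\mu\bigl((B+r)B+1\bigr).
\]
As $\mu\le w(\lambda,r)$, there is a constant $K=K(B,r)$ with
\begin{equation}\label{upper}
\lambda P(x,u)\le Kw(\lambda,r).
\end{equation}

Next we bound $N$ from below. Suppose that $s=\|x-a\|\ge R>r$, and choose $j$ with $|x_j-a_j|=s$. Then $x_j-u_j$ has the sign of $x_j-a_j$, and $R-r\le|x_j-u_j|\le2s$. So \eqref{comp} gives
\begin{equation}\label{lower}
\lambda N(x,u)\ge(R-r)\,w(\lambda,R)\sinh s-\mu(2Bs+1).
\end{equation}
On the other hand, \eqref{balance}, \eqref{upper} and $\lambda\le\lambda^\theta$ yield
\[
\lambda N(x,u)\le CK^\theta(1+\|a\|+s)^mw(\lambda,r)^\theta .
\]
Combining this with \eqref{lower} and $\mu\le w(\lambda,r)^\theta$, we obtain
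\[
\frac{\sinh s}{(1+s)^{m+1}}\le\frac{C'}{R-r}\cdot\frac{w(\lambda,r)^\theta}{w(\lambda,R)},
\]
where $C'$ does not depend on $\lambda$, $x$ or $u$. By \eqref{grade}, the right side tends to $0$ as $\lambda\to1$ and is therefore bounded on $[0,1)$. The left side tends to infinity with $s$ and has a positive infimum over $s\ge R$. Both assertions follow.
\end{proof}

\begin{thm}\label{eq}
Let $F:\R^n\to\R^n$ be $C^2$ and balanced on $\R^n$. For every $a$ and almost every $b$, the zero curve $\gamma_b$ of \eqref{hom} reaches $F^{-1}(0)$.
\end{thm}
\begin{proof}
The derivative of \eqref{hom} with respect to $b$ is $-\lambda\mu I$, and $\rho_{b,i}(0,x)=\sinh(x_i-a_i)$. So Theorem \ref{sard} applies. On $Z_b$, inequality \eqref{comp} holds for every $u$ with $B=\|b\|$. Lemma \ref{key} with $r=\sup_{u\in V}\|u-a\|$ shows that $Z_b$ is bounded. Hence $\lambda\to1$ along $\gamma_b$. Finally, $\rho_b(\lambda,\cdot)\to F$ uniformly on bounded sets.
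\end{proof}

\subsection{Tracking the zero curve and its length}
The curve $\gamma_b$ solves the initial value problem
\[
D\rho_b(\lambda,x)\binom{\dot\lambda}{\dot x}=0,\quad \|(\dot\lambda,\dot x)\|_2=1,\quad
(\lambda(0),x(0))=(0,a),\quad\dot\lambda(0)>0 ,
\]
and each compact arc of it can be followed by a predictor--corrector method \cite{AG}. The algorithm draws $b$ from a distribution with a density, for instance near $F(a)$, and follows $\gamma_b$ until the residual is below a given positive tolerance. If $\gamma_b$ reaches the solution set, this happens on a compact arc.

More is true for a continuous map that is \emph{subanalytic}, meaning that its graph is a subanalytic set. On $\R^n$ or $\R^n_+$, this class contains the continuous semialgebraic maps and the maps that are real analytic near their domain. The restriction of such a map to a compact box is definable in the o-minimal structure $\R_{\rm an}$, and hence in the o-minimal structure $\R_{\rm an,exp}$ \cite{DM}. The functions \eqref{weight} are definable in $\R_{\rm an,exp}$.

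\begin{lem}\label{length}
In the situation of Theorem \ref{sard}, suppose that the intersection of $Z_b$ with each compact box is definable in $\R_{\rm an,exp}$. If $\gamma_b$ is bounded, then it has finite length and converges to a single point.
\end{lem}
\begin{proof}
The curve is a connected component of such an intersection, so it is a bounded definable set of dimension one. By the cell decomposition and monotonicity theorems \cite{DM}, it is a finite union of points and of arcs on which every coordinate is monotone. Each of these bounded arcs has finite length.
\end{proof}

We shall also use two forms of the {\L}ojasiewicz inequality.

\begin{lem}[{\cite[Theorem 6.4]{BM}, \cite[2.6.2 and 2.6.6]{BCR}}]\label{loj}
Let $p,q\ge0$ be continuous on a closed set $X\subset\R^n$, with $p^{-1}(0)\subset q^{-1}(0)$. Suppose either that $X$ is compact and $p,q$ are subanalytic, or that $X,p,q$ are semialgebraic. Then $q(x)\le C(1+\|x\|)^mp(x)^\theta$ on $X$ for some $C>0$, $m\ge0$ and $\theta\in(0,1]$.
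\end{lem}

\section{Graded homotopy algorithm for NCP}
From now on $f$ is continuous on $\R^n_+$ and $C^2$ on its interior, and $P,N$ are formed with $F=f$. We write
\[
d_i(x,y)=(x_i-y_i)(f_i(x)-f_i(y)).
\]

\begin{defn}
Let $\delta:[0,\infty)\to[0,\infty)$ be nondecreasing. A pair $(x,y)$ of points of $\R^n_+$ is \emph{distant} if $\|x-y\|>\delta(\|y\|)$. We give $f$ one of the following names if the corresponding condition holds for all distant pairs.
\begin{itemize}
\item \emph{Generalized monotone:} $\sum_id_i\ge0$.
\item \emph{Generalized $P_*$:} $\sum_id_i^-\le(1+4\kappa)\sum_id_i^+$, with a fixed $\kappa\ge0$.
\item \emph{Generalized sufficient:} if $d_i\le0$ for all $i$, then $d_i=0$ for all $i$.
\item \emph{Generalized $P_0$:} there is an $i$ with $x_i\ne y_i$ and $d_i\ge0$.
\item \emph{Generalized pseudo-monotone:} $(x-y)^Tf(y)\ge0$ implies $(x-y)^Tf(x)\ge0$.
\item \emph{Generalized quasi-monotone:} $(x-y)^Tf(y)>0$ implies $(x-y)^Tf(x)\ge0$.
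\end{itemize}
\end{defn}

Each of the first three properties implies the next, and the first implies the last two. The generalized monotonicity of \cite{JK} corresponds to a constant $\delta$. For $\delta\equiv0$ we recover the classical notions. In particular, for affine maps the second and third conditions then describe the $P_*$-matrices of \cite{KMNY} and the column sufficient matrices of \cite{CPV}.

\begin{defn}
Problem \eqref{ncp} is \emph{box exact} if there is $r>0$ such that, for every $c\in\R^n$ with $\min_ic_i\ge r$, every solution of the truncated problem
\[
x\in[0,c],\qquad (v-x)^Tf(x)\ge0\quad\text{for all }v\in[0,c]
\]
belongs to $S$. A \emph{solution at infinity} is a sequence $x^k\ge0$ with $\|x^k\|\to\infty$ such that, for each $v\ge0$, we have $(v-x^k)^Tf(x^k)\ge0$ for all large $k$.
\end{defn}

Box exactness depends only on the signs of the functions $f_i$. It is related to the boundary conditions of Mor\'e \cite{M} and to the use of artificial bounds for linear problems in \cite{KMNY}.

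Let $\varphi_\mu(s,t)=s+t-\sqrt{(s-t)^2+4\mu^2}$ be the CHKS function. Fix any starting point $a>0$; nothing is assumed about $f(a)$. For $x\in\R^n$ define the homotopy
\begin{equation}\label{ncphom}
\rho_{b,i}(\lambda,x)=\varphi_\mu\Bigl(x_i,\ \lambda\bigl(f_i(x^+)-\mu b_i\bigr)+\psi(\lambda,x_i-a_i)+\frac{\mu^2}{a_i}\Bigr).
\end{equation}
Henceforth $Z_b$ and $\gamma_b$ refer to this map. For $\mu>0$, the equation $\varphi_\mu(s,t)=0$ is equivalent to $s>0$, $st=\mu^2$. Thus $\rho_b(\lambda,x)=0$ if and only if $x>0$ and $h(\lambda,x)=0$, where
\begin{equation}\label{h}
h_i(\lambda,x)=\lambda\bigl(f_i(x)-\mu b_i\bigr)+\psi(\lambda,x_i-a_i)+\mu^2\Bigl(\frac1{a_i}-\frac1{x_i}\Bigr).
\end{equation}
By Lemma \ref{wlem}, uniformly on bounded sets,
\begin{equation}\label{limit}
\rho_b(\lambda,x)\to2\min\{x,f(x^+)\}\qquad(\lambda\to1),
\end{equation}
and the zero set of the limit map is $S$. For $x>0$, $u\ge0$ and $0\le\lambda<1$ we have $\mu^2(x_i-u_i)/x_i\le\mu$. Therefore
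\begin{equation}\label{sign}
(x_i-u_i)h_i(\lambda,x)\le0,\qquad i=1,\dots,n,
\end{equation}
implies \eqref{comp} with $B=\|b\|+\max_i1/a_i$. In particular, \eqref{comp} holds on $Z_b$ for all $u\ge0$.

\begin{lem}\label{curve}
For almost every $b$, the conclusions of Theorem \ref{sard} hold for \eqref{ncphom} with $\Omega=\{x>0\}$. For such $b$, if $\gamma_b$ is bounded, then it reaches $S$. If $f$ is also subanalytic, then $\gamma_b$ has finite length and converges to a single point $(1,\bar x)$.
\end{lem}
\begin{proof}
We have $\partial_s\varphi_\mu>0$ and $\partial_t\varphi_\mu>0$ for $\mu>0$. Hence the derivative with respect to $b$ is a negative diagonal matrix for $0<\lambda<1$, and $D_x\rho_b(0,a)$ is a positive diagonal matrix. Since $h_i(0,x)=\sinh(x_i-a_i)+1/a_i-1/x_i$, the only zero at $\lambda=0$ is $a$. So Theorem \ref{sard} applies.

Let $\gamma_b$ be bounded and $\lambda_0<1$. The map $\rho_b$ is continuous on $[0,\lambda_0]\times\R^n$, and $\gamma_b$ is closed in $Z_b$. Thus $\gamma_b\cap\{\lambda\le\lambda_0\}$ is a compact subset of $[0,1)\times\Omega$, and the curve eventually leaves it. Hence $\lambda\to1$, and $\gamma_b$ reaches $S$ by \eqref{limit}. The last assertion follows from Lemma \ref{length}.
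\end{proof}

\begin{lem}\label{sol}
Let $u\in S$ and let $(x,u)$ be distant.

{\rm(i)} If $f$ is generalized $P_*$ or generalized pseudo-monotone, then $N(x,u)\le CP(x,u)$, with $C$ independent of $x$.

{\rm(ii)} If $f$ is generalized sufficient and $P(x,u)=0$, then $N(x,u)=0$.
\end{lem}
\begin{proof}
Put $e_i=(x_i-u_i)f_i(x)$ and $d_i=d_i(x,u)$. Since $u\in S$, we have $e_i-d_i=x_if_i(u)\ge0$. In the $P_*$ case,
\[
N\le\sum_id_i^-\le(1+4\kappa)\sum_id_i^+\le n(1+4\kappa)P .
\]
In the pseudo-monotone case, $(x-u)^Tf(u)\ge0$ gives $\sum_ie_i\ge0$, and Remark \ref{minty} applies. In (ii) we have $d_i\le e_i\le0$ for all $i$. Sufficiency gives $d_i=0$, and hence $e_i=0$, for all $i$.
\end{proof}

\begin{lem}\label{classes}
Each of the following conditions implies that $f$ is balanced on $\R^n_+$.

{\rm(i)} There is no solution at infinity.

{\rm(ii)} $f$ is generalized quasi-monotone, and either $f(u)>0$ for some $u\ge0$, or $f(u)\ne0$ for some $u\in S$.

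{\rm(iii)} $f$ is semialgebraic and \eqref{ncp} is box exact.
\end{lem}
\begin{proof}
(i) Suppose that $f$ is not balanced. By Remark \ref{minty}, for every $k$ there is $x^k\ge0$ with $\|x^k\|\ge k$ and $(x^k-u)^Tf(x^k)<0$ for all $u\in[0,k]^n$. This sequence is a solution at infinity.

(ii) In both cases $(x-u)^Tf(u)>0$ for all $x>0$ of large norm. Hence $(x-u)^Tf(x)\ge0$ for such $x$, and by continuity for all $x\ge0$ of large norm. Now use Remark \ref{minty}.

(iii) Let $r$ be as in the definition of box exactness. Put $u_i(x)=0$ if $f_i(x)\ge0$, and $u_i(x)=r$ otherwise. Then
\[
(x_i-u_i(x))f_i(x)=\max\{x_if_i(x),\,(x_i-r)f_i(x)\},
\]
so $p(x)=P(x,u(x))$ and $q(x)=N(x,u(x))$ are continuous and semialgebraic on $\R^n_+$. Suppose that $p(x)=0$. Then $f_i(x)>0$ implies $x_i=0$, and $f_i(x)<0$ implies $x_i\ge r$. So $x$ solves the truncated problem with $c_i=\max\{r,x_i\}$, and therefore $x\in S$. It follows that $u(x)=0$ and $q(x)=0$. Lemma \ref{loj} now gives \eqref{balance} with $V=\{0,r\}^n$.
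\end{proof}

\begin{thm}\label{bal}
Let $f$ be balanced on $\R^n_+$, for instance under one of the conditions of Lemma \ref{classes}, and let $a>0$. Then $Z_b$ is bounded for every $b$, and $\gamma_b$ reaches $S$ for almost every $b$. In particular, $S\ne\emptyset$.
\end{thm}
\begin{proof}
Inequality \eqref{comp} holds on $Z_b$ for all $u\in V$. Apply Lemma \ref{key} with $r=\sup_{u\in V}\|u-a\|$, and then Lemma \ref{curve}.
\end{proof}

For an analytic map, Lemma \ref{loj} gives \eqref{balance} only on compact sets. The next lemma converts such local information into a global bound. The comparison sequence in its first part is a standard device for $P_0$-maps; see \cite{FK}.

\begin{lem}\label{p0}
Let $f$ be generalized $P_0$. Suppose that there are a bounded set $U$ and $\lambda_0\in(0,1)$ such that $\rho_b(\lambda,\cdot)$ has a zero in $U$ for every $\lambda\in[\lambda_0,1)$. Then $Z_b$ is bounded.
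\end{lem}
\begin{proof}
First consider $\lambda\le\lambda_0$. Suppose that $(\lambda_k,x^k)\in Z_b$, $\lambda_k\le\lambda_0$ and $\|x^k\|\to\infty$. After passing to a subsequence, $x^k_i\to\infty$ for $i$ in a nonempty set $J$, and the other coordinates are bounded. Put $y^k_i=0$ for $i\in J$ and $y^k_i=x^k_i$ otherwise. The sequence $y^k$ is bounded, so $(x^k,y^k)$ is distant for large $k$. Along a further subsequence there is a fixed $i\in J$ with $f_i(x^k)\ge f_i(y^k)$. Thus $f_i(x^k)$ is bounded below, and for large $k$
\[
0=h_i(\lambda_k,x^k)\ge(1-\lambda_0)\sinh(x^k_i-a_i)-\text{const}.
\]
This is impossible.

Now let $(\lambda,x)\in Z_b$ with $\lambda\ge\lambda_0$, and take $y\in U$ with $(\lambda,y)\in Z_b$. If $(x,y)$ were distant, there would be an $i$ with $x_i\ne y_i$ and $d_i(x,y)\ge0$. The last two terms of \eqref{h} are strictly increasing in $x_i$, so we would get $(x_i-y_i)(h_i(\lambda,x)-h_i(\lambda,y))>0$. But both values of $h_i$ are zero. Hence $\|x\|\le\|y\|+\delta(\|y\|)$, which is bounded for $y\in U$.
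\end{proof}

\begin{thm}\label{main}
Let $f$ be continuous on $\R^n_+$ and $C^2$ on its interior. Suppose that one of the following conditions holds.

{\rm(A)} $f$ is generalized $P_*$ or generalized pseudo-monotone.

{\rm(B)} $f$ is generalized sufficient and subanalytic.

{\rm(C)} $f$ is generalized $P_0$, and $S$ is bounded (possibly empty).

\noindent Then, for every $a>0$ and almost every $b\in\R^n$, the zero curve $\gamma_b$ of \eqref{ncphom} starting at $(0,a)$ satisfies
\[
S\ne\emptyset\iff\gamma_b\text{ is bounded}\iff\gamma_b\text{ reaches }S .
\]
In cases {\rm(A)} and {\rm(B)}, every accumulation point $(1,\bar x)$ of $\gamma_b$ satisfies
\begin{equation}\label{near}
\|\bar x-a\|\le\|u-a\|+\delta(\|u\|)\qquad\text{for all }u\in S .
\end{equation}
If $f$ is subanalytic and $S\ne\emptyset$, then $\gamma_b$ has finite length and converges to a single point $(1,\bar x)$ with $\bar x\in S$.
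\end{thm}
\begin{proof}
A curve that reaches $S$ has an accumulation point, so then $S\ne\emptyset$. By Lemma \ref{curve}, it remains to fix $u\in S$, to show that $Z_b$ is bounded, and to prove \eqref{near}. We do this for every $b$. Put
\[
r=\|u-a\|+\delta(\|u\|).
\]
If $x\ge0$ and $\|x-a\|>r$, then $(x,u)$ is distant.

\emph{Step 1: exclusion of shells in cases {\rm(A)} and {\rm(B)}.} For $r<R\le R'$ consider the compact set
\[
\Sigma(R,R')=\{x\ge0:R\le\|x-a\|\le R'\}.
\]
Inequality \eqref{balance} holds on this set with suitable constants. In case (A) this is Lemma \ref{sol}(i). In case (B) the functions $P(\cdot,u)$ and $N(\cdot,u)$ are continuous and subanalytic on $\Sigma(R,R')$, so it follows from Lemmas \ref{sol}(ii) and \ref{loj}. Since \eqref{sign} implies \eqref{comp}, Lemma \ref{key} gives the following statement.
\begin{quote}
$(*)$ For all $\lambda$ sufficiently close to $1$, no point $x>0$ of $\Sigma(R,R')$ satisfies \eqref{sign}.
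\end{quote}

\emph{Step 2: boundedness in case {\rm(A)}.} By Lemma \ref{sol}(i), $f$ is balanced with $V=\{u\}$. So Theorem \ref{bal} applies.

\emph{Step 3: boundedness in case {\rm(B)}.} Take $R=R'=r+1$ and any $\lambda$ as in $(*)$. Because of the term $-\mu^2/x_i$ in \eqref{h}, there is $\eta\in(0,\min_ia_i)$ such that $h_i(\lambda,x)<0$ whenever $x>0$, $\|x-a\|\le R$ and $x_i\le\eta$. Let
\[
Q=\prod_i\bigl[\max\{\eta,a_i-R\},\,a_i+R\bigr],
\]
and let $\Pi_Q$ be the Euclidean projection onto $Q$. By Brouwer's theorem there is $x\in Q$ with $x=\Pi_Q(x-h(\lambda,x))$.

If $h_i(\lambda,x)<0$, then $x_i=a_i+R$. If $h_i(\lambda,x)>0$, then $x_i$ is the lower endpoint of its interval and differs from $\eta$, so $x_i=a_i-R$. Since $\|u-a\|<R$, the point $x$ satisfies \eqref{sign}. By $(*)$ we have $\|x-a\|<R$, and hence $h(\lambda,x)=0$. Lemma \ref{p0} now shows that $Z_b$ is bounded.

\emph{Step 4: boundedness in case {\rm(C)}.} We use the topological degree, as is done for $P_0$-maps in \cite{RG}. For $0\le t\le1$ and $x\in\R^n$ let
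\[
H(t,x)=\min\{x,\ (1-t)f(x^+)+t(x-u)\}.
\]
Suppose that $H(t,x)=0$ with $t>0$. Then $x$ and $v=(1-t)f(x)+t(x-u)$ are nonnegative and complementary. For every $i$,
\begin{align*}
(1-t)d_i(x,u)+t(x_i-u_i)^2&=(x_i-u_i)\bigl(v_i-(1-t)f_i(u)\bigr)\\
&=-u_iv_i-(1-t)x_if_i(u)\le0 .
\end{align*}
So no index has $x_i\ne u_i$ and $d_i(x,u)\ge0$, and therefore $\|x-u\|\le\delta(\|u\|)$. The zeros for $t=0$ form the bounded set $S$. Hence one open ball $U$ contains the zeros of $H(t,\cdot)$ for all $t$.

Since $H(1,x)=x-u$, we obtain $\deg(H(0,\cdot),U,0)=1$. By \eqref{limit}, $\deg(\rho_b(\lambda,\cdot),U,0)=1$ for all $\lambda$ close to $1$. So $\rho_b(\lambda,\cdot)$ has a zero in $U$, and Lemma \ref{p0} applies.

\emph{Step 5: proof of \eqref{near}.} In cases (A) and (B), let $R>r$, and choose $R'\ge R$ with $\|x-a\|\le R'$ on $Z_b$. Points of $Z_b$ satisfy \eqref{sign}. By $(*)$, they satisfy $\|x-a\|<R$ when $\lambda$ is close to $1$. Thus $\|\bar x-a\|\le R$ for every $R>r$.
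\end{proof}

\begin{rem}
A problem satisfying the hypotheses of \cite[Theorem 3.2]{JK} falls under (A), and it is solvable by Lemma \ref{classes}(ii) and Theorem \ref{bal}. The $P_*$-maps of \cite{ZL1,ZL2} correspond to (A) with $\delta\equiv0$. When $\delta\equiv0$, inequality \eqref{near} says that $\bar x$ is a solution nearest to $a$ in the maximum norm. Smoothness of $f$ and the generic choice of $b$ are used only in Lemma \ref{curve}; the bounds on $Z_b$ need neither.
\end{rem}

\section{Test examples}
The following problems can be analysed exactly. The first shows what the grading gains. The others show that neither hypothesis in (B) can be dropped.

\medskip
\noindent\textbf{Example 1.} For $\sigma\in\{0,1\}$ let
\[
f(x)=\Bigl(-\frac{(x_2-1)^2}{1+x_1},\ g(x)^3\Bigr),\qquad
g(x)=x_2-1+\frac\sigma4\Bigl(\bigl[1-16\|x-(\tfrac12,\tfrac52)\|_2^2\bigr]^+\Bigr)^3 .
\]
This map is $C^2$ and semialgebraic. There is no strictly feasible point, and $S=\{(s,1):s\ge0\}$ is unbounded.

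We check that $f$ is generalized sufficient with $\delta\equiv8$. Put $E=[0,1]\times[2,3]$. Then $1\le g\le2$ on $E$, and $g=x_2-1$ outside $E$. If $x,y\notin E$ and $d_2\le0$, then $x_2=y_2$, so $d_2=0$ and $d_1\ge0$. Now let $x\in E$ and $\|x-y\|>8$. If $y_2\notin[2,3]$, then $d_2>0$. Otherwise $y_1>8$ and $f_1(y)>-\frac49>-\frac12\ge f_1(x)$, so $d_1>0$. The case $y\in E$ is symmetric. By Theorem \ref{main}(B), for every $a>0$ and almost every $b$ the curve has finite length and ends at a solution.

For $\sigma=0$ the first of these arguments applies to all pairs, so $f$ is sufficient with $\delta\equiv0$. For $\sigma=1$ we have $\partial_2g(\frac12,\frac{21}8)=-\frac{11}{16}$, so $f$ is not a $P_0$-map. For $u=(0,1)$ and $x=(s,1+t)$ with $0<t<1$, we have $f(u)=0$, $d_1=-st^2/(1+s)$ and $d_2=t^4$. Letting $t\to0$ shows that, for both values of $\sigma$ and any $\delta$, the map is neither generalized $P_*$ nor generalized pseudo-monotone.

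Linear regularization fails already for $\sigma=0$. Along any sequence with $\ve\downarrow0$ and $x\to\bar x\in S$,
\begin{equation}\label{obs}
f_1(x)\ge-C\ve\quad\Longrightarrow\quad f_2(x)=O(\ve^{3/2}).
\end{equation}
For the Tikhonov problems, with the map $f(x)+\ve(x-a)$, a convergent sequence of solutions would satisfy the premise of \eqref{obs} and also $f_2(x)/\ve\to a_2-1$. So these solutions tend to infinity whenever $a_2\ne1$. The same argument applies to regularized central paths whose additional perturbations are $o(\ve)$.

Next consider the homotopy of \cite{JK} with matrix $cI$, parameter $\beta>0$ and starting point $(a',a'')>0$, where $f$ is extended smoothly from $\{x_1>-\frac12\}$ to $\R^2$. With $\ve=1-\lambda$ and $\nu=\beta\ve$, its zeros satisfy, componentwise,
\begin{align*}
f(x)-y+\nu x&=\ve\bigl[f(a')-a''+\nu a'-c(x-a')\bigr],\\
\varphi_\nu(x,y)+\nu y&=\ve\bigl[\varphi_\nu(a',a'')+\nu a''-c(y-a'')\bigr].
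\end{align*}
Suppose that a sequence of zeros converges as $\ve\to0$. Then $x\to\bar x\in S$ and $y\to0$. Since $2y_1\ge\varphi_\nu(x_1,y_1)=O(\ve)$, the premise of \eqref{obs} holds. Since $\varphi_\nu(x_2,y_2)=2y_2+O(\ve^2)$, we also have
\[
f_2(x)/\ve\to(a'_2-1)^3+ca_2'+\min\{a'_2,a''_2\}+(c/2-1)a''_2-c-\beta .
\]
This limit is strictly increasing in $a_2'$, so it is nonzero for almost every starting point. That contradicts \eqref{obs}. Hence, for almost every starting point, the zero set of this homotopy has no accumulation point at $\lambda=1$.

\medskip
\noindent\textbf{Example 2.} The affine $P_0$-map $f(x)=(x_2-1,0)$ is a standard obstacle to regularization; compare \cite{FK}. Here $S$ is nonempty, unbounded and contained in $\{x_2\ge1\}$. Let $a_2<1$. Along a sequence in $Z_b$ converging to $(1,\bar x)$, the equation $h_2=0$ would give $\psi(\lambda,x_2-a_2)=O(\mu)$. Since $\bar x_2>a_2$, this contradicts \eqref{grade} with $r=0$. So sufficiency in (B) cannot be weakened to the $P_0$ property, and boundedness of $S$ cannot be dropped from (C).

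\medskip
\noindent\textbf{Example 3.} Let $p>0$, and let $q$ be odd, strictly increasing and $C^\infty$. The map
\begin{equation}\label{flat}
f(x)=\bigl(-(x_2-p)^2,\ q(x_2-p)\bigr)
\end{equation}
is sufficient with $\delta\equiv0$, because $d_2\le0$ implies $f(x)=f(y)$. Its solution set is $\{(s,p):s\ge0\}$.

Take $q(t)=\operatorname{sgn}(t)e^{-1/t^2}$, any $a>0$ with $a_2\ne p$, and any $b$. Suppose that a sequence in $Z_b$ converges to $(1,\bar x)$, and write $t=x_2-p$. By $h_2=0$ and \eqref{grade}, eventually $|q(t)|\ge\mu=e^{1-L}$, so $t^2\ge1/L$. By $h_1=0$, we have $\lambda t^2\le Cw(\lambda,R)=o(1/L)$, where $R$ bounds $|x_1-a_1|$. This is a contradiction. So (B) is false with $C^\infty$ in place of subanalytic.

No other choice of weights repairs this. Consider any family of equations
\[
f_i(x)+\chi_i(\lambda,x_i)=0,\qquad x_i>0,\qquad i=1,2,
\]
where the functions $\chi_i(\lambda,\cdot)$ do not depend on $f$, are continuous and strictly increasing, and tend to $0$ pointwise as $\lambda\to1$. Each $\chi_2(\lambda,\cdot)$ has at most one zero. So there are $p\in\{1,3\}$ and $\lambda_k\to1$ with
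\[
m_k:=\min_{|s-p|\le1/2}|\chi_2(\lambda_k,s)|>0,\qquad\chi_1(\lambda_k,k)<k^{-2}.
\]
Let $\zeta(s)=e^{-1/s}$ for $s>0$ and $\zeta(s)=0$ otherwise, and put
\[
q(t)=\sum_{j\ge1}2^{-j}\min\{1,m_1,\dots,m_j\}\bigl(\zeta(t-1/j)-\zeta(-t-1/j)\bigr).
\]
This function is odd, strictly increasing and $C^\infty$, and $q(1/k)<m_k$. For the map \eqref{flat} and $\lambda=\lambda_k$ with $k\ge2$, the second equation forces $|x_2-p|>1/k$. The first then forces $x_1>k$. Hence every solution path along which $\lambda\to1$ is unbounded.

\section{Conclusion}
Grading the fixed point term of NFPH makes solvability a necessary and sufficient condition for probability-one global convergence, for generalized $P_*$ maps, generalized pseudo-monotone maps and subanalytic generalized sufficient maps. The homotopy uses no knowledge of $\delta$, $\kappa$, a {\L}ojasiewicz exponent or the size of a solution. It also solves generalized $P_0$ problems with a nonempty bounded solution set and all box exact semialgebraic problems. For maps that are not subanalytic we have shown that all accumulation points at $\lambda=1$ are solutions, but not that there is only one. We have not studied the cost of tracking the curve numerically.

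\end{document}
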